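# SELF-ADJOINT MODELS AND NONSMOOTH ANALYSIS FOR OPERATORS WITH REAL SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study families of elements of a Banach algebra that are parametrized by a manifold and have real spectrum. Along an analytic curve the spectrum coincides, locally and as a set, with that of an analytic curve of self-adjoint operators. For a linear pencil the model is again a linear pencil, which is a Banach algebra counterpart of the Lax conjecture.

For $C^s$ curves whose resolvents grow at most like $|\operatorname{Im}z|^{-\theta}$, self-adjoint polynomial models exist up to an error of any order less than $s/\theta$. The constants do not depend on the algebra, and the bound $s/\theta$ cannot be raised. Under this resolvent bound the spectrum is locally Lipschitz on the manifold if $s>\theta$. If $s>2\theta$, its upper edge is locally semiconvex, and so are the Ky Fan sums of a matrix family, with constants independent of the size of the matrices.

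*2020 Mathematics Subject Classification.* 47A10, 47A55, 47A56, 49J52.

## 1. INTRODUCTION

This paper asks how much of the nonsmooth analysis of eigenvalues depends on self-adjointness, and how much depends only on the spectrum being real.

Consider first a smooth map $A$ from a manifold $M$ into the symmetric $N\times N$ matrices, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. By Weyl's inequality each $\lambda_j$ is locally Lipschitz. By Ky Fan's formula [8],
$$S_k(m):=\lambda_1(m)+\dots+\lambda_k(m)=\max_{X^TX=I_k}\operatorname{tr}\,(X^TA(m)X).$$
Thus $S_k$ is a maximum of smooth functions. It is locally semiconvex, and its Fréchet, limiting and Clarke subdifferentials agree. None of the constants involved depends on $N$. Ledyaev and Zhu [13] take this formula as their first motivation for subdifferential calculus on manifolds, and they go on to discuss nonsymmetric matrices, where the spectrum need not even be Lipschitz [6].

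The second example is a nonsymmetric family whose eigenvalues are all real, such as the symbol of a weakly hyperbolic system. The simplest case is
$$A(m)=\begin{pmatrix}0&1\\ f(m)&0\end{pmatrix},\qquad f\ge0 .$$
Ky Fan's formula fails, and the eigenvectors degenerate at the zeros of $f$. Nevertheless the eigenvalues $\pm\sqrt f$ are locally Lipschitz if $f$ is $C^2$.

The third example is a family of operators with real spectrum on an infinite-dimensional space. Such operators need not be similar to self-adjoint ones; this happens in $\mathcal{PT}$-symmetric quantum mechanics [18]. There is no characteristic polynomial, there may be no eigenvalues, and the spectrum is in general a discontinuous function of the operator [3].

We show that, along curves, spectra of the last two kinds behave like those of the first. Let $A(t)$ be a curve with real spectrum in an arbitrary unital Banach algebra.

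* If $A$ is analytic, then locally $\operatorname{sp}A(t)=\operatorname{sp}B(t)$ for an analytic curve $B$ of self-adjoint operators on a Hilbert space (Theorem 3.3). If $A$ is a polynomial with real spectrum on all of $\mathbb R$, then $B$ can be taken to be a polynomial of no greater degree (Theorem 3.4).
* If $A$ is $C^s$ and $\|(z-A(t))^{-1}\|\le K|\operatorname{Im}z|^{-\theta}$ near the real axis, where $s,\theta\ge1$, then for each $t_0$ and each $0<\mu<s/\theta$ there is a self-adjoint polynomial $T$ of degree less than $\mu$ with
$$d_H\big(\operatorname{sp}A(t),\operatorname{sp}T(t)\big)\le C|t-t_0|^{\mu}$$
near $t_0$. Neither $C$ nor the bound on the coefficients of $T$ depends on the algebra (Theorem 4.2).

Since these estimates are uniform, they pass from curves to manifolds of any dimension. The case $\mu=1$ extends Weyl's theorem, and $\mu=2$ extends the semiconvexity given by Ky Fan's formula.

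Earlier results of this kind are mostly finite-dimensional. Lax [12] and Gårding [9] proved that $\lambda_1$ is convex on a linear space of matrices with real eigenvalues, and Bauschke, Güler, Lewis and Sendov [4] treated convex symmetric functions of the eigenvalues. The Helton–Vinnikov theorem [11], which settled the Lax conjecture [14], replaces a pencil of two such matrices by a symmetric pencil. Hanselka [10] extended it to polynomial curves.

For smooth families, Bronshtein [5] proved that the real roots of a real-rooted polynomial of degree $N$ are Lipschitz. Coefficients of class $C^{N-1,1}$ suffice [15]. Wakabayashi [20] gave a Hölder version, and twice differentiable roots along $C^{2N}$ curves are constructed in [7]. The survey [16] gives a full account. In these theorems the smoothness required grows with the multiplicity of the roots, and the constants depend on the degree. Here the resolvent exponent takes the place of the multiplicity, the dimension plays no role, and continuous spectrum is allowed.

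In Banach algebras, Vesentini's theorem and the work of Aupetit and Słodkowski [2, 3, 19] brought potential theory to bear on spectra. In particular, Aupetit obtained continuity theorems for Hermitian algebras. Our construction views the spectrum at complex parameter values as part of a polynomial hull. We then apply the Wold decomposition to the Hardy space of a representing measure. This last device is borrowed from Agler and McCarthy [1], who used it for algebraic curves in the bidisc.

Our models preserve the spectrum as a set and act in general on an infinite-dimensional space. So they do not recover the preservation of size and multiplicity in [10, 11], or the endpoint regularity in [15]. We also leave open whether a finitely smooth curve has an exact self-adjoint model of comparable smoothness.

Section 2 fixes notation. Section 3 treats analytic curves, and Section 4 treats finite smoothness. Applications on manifolds are in Section 5. Section 6 shows that the exponent $s/\theta$ is optimal, and that in two basic cases it is not attained.

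## 2. PRELIMINARIES AND NOTATION

Throughout, $\mathcal A$ is a complex unital Banach algebra. We write $\operatorname{sp}a$ for the spectrum, $\varrho(a)$ for the spectral radius, and $d_H$ for the Hausdorff distance. We use three standard facts.

* The spectrum is upper semicontinuous, so it has a closed graph.
* If $T$ is self-adjoint, then $\operatorname{sp}(T+E)$ lies within $\|E\|$ of $\operatorname{sp}T$, for every bounded $E$.
* If $b$ is holomorphic with values in $\mathcal A$, then $\varrho(b(\cdot))$ is subharmonic (Vesentini; see [3, Theorem 3.4.7]).

Let $s\ge1$, and let $k$ be the largest integer less than $s$. A map is $C^s$ if its $k$-th derivative is Hölder with exponent $s-k$. For integer $s$ this is the class $C^{s-1,1}$.

For $\theta\ge1$ we consider the condition
$$\operatorname{sp}a\subset\mathbb R,\qquad \|(z-a)^{-1}\|\le K|\operatorname{Im}z|^{-\theta}\quad\text{for }0<|\operatorname{Im}z|\le1. \tag{2.1}$$
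It holds with $\theta=1$ for operators similar to self-adjoint ones, and with $\theta=N$ for $N\times N$ matrices with real spectrum. It also holds, with a suitable $K$, whenever $\|e^{i\tau a}\|=O(|\tau|^{\theta-1})$ as $\tau\to\pm\infty$.

**Lemma 2.1.** *Let $a$ satisfy (2.1), and let $\|a\|,\|b\|\le K'$. Then $\operatorname{sp}b$ lies within $C\|b-a\|^{1/\theta}$ of $\operatorname{sp}a$, where $C=C(K,K',\theta)$.*

*Proof.* Let $z\notin\operatorname{sp}a$ and $\delta=\min\{1,\operatorname{dist}(z,\operatorname{sp}a)\}$. We claim that
$$\|(z-a)^{-1}\|\le K(4/\delta)^\theta .$$
For $\delta/4\le|\operatorname{Im}z|\le1$ this is (2.1). For $|\operatorname{Im}z|>1$ it follows from the maximum principle.

Otherwise put $c=\operatorname{Re}z$ and $\rho=\delta/2$. The disc $|\zeta-c|\le\rho$ misses $\operatorname{sp}a$, and on its boundary $|\rho^2-(\zeta-c)^2|=2\rho|\operatorname{Im}\zeta|$. Hence $(\rho^2-(\zeta-c)^2)^\theta(\zeta-a)^{-1}$ has norm at most $K(2\rho)^\theta$ in the disc. Evaluating at $z$ proves the claim.

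If $z\in\operatorname{sp}b$, then $\|b-a\|\,\|(z-a)^{-1}\|\ge1$. This bounds $\delta$, and $\operatorname{dist}(z,\operatorname{sp}a)\le\max\{1,2K'\}\delta$. $\square$

We write $\partial_F\varphi$, $\partial\varphi$ and $\partial^\infty\varphi$ for the Fréchet, limiting and singular subdifferentials on a manifold, as in [13]. A function on a coordinate ball is *$C$-semiconvex* if adding $C|\cdot|^2$ makes it convex. By Schwarz's theorem, a continuous function on an interval is $C$-semiconvex provided that
$$\liminf_{t\to0}\frac{\varphi(t_0+t)+\varphi(t_0-t)-2\varphi(t_0)}{t^2}\ge-2C\quad\text{for every }t_0. \tag{2.2}$$

A locally semiconvex function is locally the maximum of a compact family of $C^2$ functions. For such a function $\partial^\infty\varphi=\{0\}$, and $\partial_F\varphi=\partial\varphi$ is Clarke's generalized gradient. The support function of this set is the directional derivative [17, Theorems 10.31 and 10.33].

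## 3. SELF-ADJOINT MODELS FOR ANALYTIC CURVES

### 3.1. Hulls and spectra

Let $\Omega$ be a Jordan domain in the Riemann sphere, and let $\omega_x$ be its harmonic measure at $x$. Let $\Gamma\subset\partial\Omega\times\mathbb C$ be compact, with nonempty fibers $\Gamma_\zeta$. Denote by $\mathcal Q$ the algebra of finite sums $q(x,z)=\sum f_j(x)z^j$, where each $f_j$ is continuous on $\overline\Omega$ and holomorphic in $\Omega$. The *hull* of $\Gamma$ is
$$\widehat\Gamma=\{(x,z)\in\Omega\times\mathbb C:\ |q(x,z)|\le\max_\Gamma|q|\ \text{ for all }q\in\mathcal Q\}.$$

The first lemma is a form of the spectral maximum principle.

**Lemma 3.1.** *Let $b:\overline\Omega\to\mathcal A$ be continuous, and holomorphic in $\Omega$. Suppose that $\operatorname{sp}b(\zeta)\subset\Gamma_\zeta$ for all $\zeta\in\partial\Omega$. Then $(x,z)\in\widehat\Gamma$ whenever $x\in\Omega$ and $z\in\operatorname{sp}b(x)$.*

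*Proof.* Let $q\in\mathcal Q$ and $c(x)=q(x,b(x))$. The continuous functions $\|c^{2^n}\|^{2^{-n}}$ decrease to $\varrho(c)$, which is at most $\max_\Gamma|q|$ on $\partial\Omega$. Given $\varepsilon>0$, compactness shows that one of them is at most $\max_\Gamma|q|+\varepsilon$ on $\partial\Omega$. By the maximum principle the same bound holds in $\Omega$. Finally, $|q(x,z)|\le\varrho(c(x))$. $\square$

Conversely, the hull is contained in the spectrum of a Hilbert space family whose numerical range is controlled by $\Gamma$.

**Lemma 3.2.** *Suppose that $\widehat\Gamma\ne\emptyset$. There is a holomorphic map $\beta$ from $\Omega$ to the bounded operators on a separable Hilbert space, with $\|\beta\|\le\max_\Gamma|z|$, such that:*

(a) *$z\in\operatorname{sp}\beta(x)$ for all $(x,z)\in\widehat\Gamma$;*

(b) *for every polynomial $p$, every unit vector $u$ and every $\zeta\in\partial\Omega$,*
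$$\limsup_{x\to\zeta}\operatorname{Re}\langle p(\beta(x))u,u\rangle\le\max_{\Gamma_\zeta}\operatorname{Re}p .$$

*Proof.* By conformal mapping we may take $\Omega$ to be the unit disc. Fix $(x_0,z_0)\in\widehat\Gamma$. By the Hahn–Banach and Riesz theorems there is a probability measure $\nu$ on $\Gamma$ such that
$$\int q\,d\nu=q(x_0,z_0)\quad\text{for all polynomials }q. \tag{3.1}$$
Let $H$ be the closure of the polynomials in $L^2(\nu)$. Let $U$ and $Z$ be multiplication by $x$ and by $z$ on $H$. They commute, and $U$ is an isometry.

The Wold decomposition gives $H=H_s\oplus H_u$, where $H_u=\bigcap_nU^nH$ and $U|H_s$ is the shift on a vector-valued Hardy space $H^2(E)$. The compression of $Z$ to $H_s$ commutes with the shift. It is therefore multiplication by a bounded holomorphic operator function $\beta_0$.

Since $H_u$ is invariant under both $U$ and $Z$, compression to $H_s$ is multiplicative on polynomials in $U$ and $Z$. Consequently
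$$\sup_{|x|<1}\|q(x,\beta_0(x))\|\le\|q(U,Z)\|\le\max_\Gamma|q|\quad\text{for all polynomials }q. \tag{3.2}$$

By (3.1), the constant function $1\in H$ satisfies $U^*1=\bar x_01$ and $Z^*1=\bar z_01$. Since $\langle U^nf,1\rangle=x_0^n\langle f,1\rangle$ and $|x_0|<1$, this vector is orthogonal to $H_u$. As an eigenvector of the backward shift it has the form $(1-\bar x_0x)^{-1}e$ with $0\ne e\in E$. The equation $Z^*1=\bar z_01$ now reads $\beta_0(x_0)^*e=\bar z_0e$. Thus $z_0\in\operatorname{sp}\beta_0(x_0)$.

Let $\beta$ be the direct sum of the functions $\beta_0$ over a countable dense subset of $\widehat\Gamma$. It satisfies (3.2). Property (a) holds because the graph of the spectrum is closed.

To prove (b), apply (3.2) to $q=((1+\bar\zeta x)/2)^n(c+p(z))$, where $c>0$. Letting $x\to\zeta$ and then $n\to\infty$ gives
$$c+\limsup_{x\to\zeta}\operatorname{Re}\langle p(\beta(x))u,u\rangle\le\max_{\Gamma_\zeta}|c+p| .$$
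Subtract $c$ and let $c\to\infty$. $\square$

The function $\operatorname{Re}\langle p(\beta)u,u\rangle$ is bounded and harmonic. So (b) implies
$$\operatorname{Re}\langle p(\beta(x))u,u\rangle\le\int_{\partial\Omega}\max_{\Gamma_\zeta}\operatorname{Re}p\ d\omega_x(\zeta). \tag{3.3}$$

### 3.2. The model

**Theorem 3.3** (Analytic model). *Let $A$ be an $\mathcal A$-valued function, holomorphic near the closed unit disc, with $\varrho(A(x))\le L$ on that disc. Suppose that $\operatorname{sp}A(t)\subset\mathbb R$ for $-1\le t\le1$. Then there is a holomorphic function $B$ on the open disc, whose values are operators on a separable Hilbert space, such that $\|B\|\le L$ and*
$$B(t)=B(t)^*,\qquad\operatorname{sp}B(t)=\operatorname{sp}A(t)\qquad(-1<t<1).$$

*Proof.* Let $\Omega$ be the upper half-disc. Put $\Gamma_t=\operatorname{sp}A(t)$ for $-1<t<1$, and $\Gamma_\zeta=\{|z|\le L\}$ on the closed semicircle. By Lemma 3.1, $\widehat\Gamma$ contains $(x,z)$ for all $x\in\Omega$ and $z\in\operatorname{sp}A(x)$. It also contains $(x,\bar z)$ for $z\in\operatorname{sp}A(\bar x)$. To see this, apply Lemma 3.1 on the lower half-disc and use the functions $\overline{q(\bar x,\bar z)}$.

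Take $\beta$ from Lemma 3.2. By (b) with $p=\pm iz$, the function $\operatorname{Im}\langle\beta u,u\rangle$ tends to zero at every point of $(-1,1)$. By Schwarz reflection and polarization, $\beta$ extends to a holomorphic function $B$ on the disc with $B(\bar x)=B(x)^*$ and $\|B\|\le L$. By (a),
$$\operatorname{sp}A(x)\subset\operatorname{sp}B(x)\quad\text{for all nonreal }x. \tag{3.4}$$

Let $t\in(-1,1)$. For real $z_1$, property (b) with $p=-(z-z_1)^2$ gives
$$(B(t)-z_1)^2\ge\operatorname{dist}(z_1,\operatorname{sp}A(t))^2.$$
Hence $\operatorname{sp}B(t)\subset\operatorname{sp}A(t)$.

For the reverse inclusion, fix a nonreal $z$. The function
$$x\mapsto\varrho\big((z-A(x))^{-1}\big)=1/\operatorname{dist}(z,\operatorname{sp}A(x))$$
is subharmonic near $t$. Average it over small circles around $t$, and use (3.4) and the upper semicontinuity of $\operatorname{sp}B(\cdot)$. This gives $\operatorname{dist}(z,\operatorname{sp}B(t))\le\operatorname{dist}(z,\operatorname{sp}A(t))$. Now let $z$ tend to any point of $\operatorname{sp}A(t)$. $\square$

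**Theorem 3.4** (Polynomials and pencils). *Let $A$ be a polynomial of degree at most $n$ with coefficients in $\mathcal A$, and suppose that $\operatorname{sp}A(t)\subset\mathbb R$ for all real $t$. Then there is a polynomial $B$ of degree at most $n$, with bounded self-adjoint coefficients, such that $\operatorname{sp}B(t)=\operatorname{sp}A(t)$ for all real $t$.*

*In particular, if all real linear combinations of $a_1,a_2\in\mathcal A$ have real spectrum, then there are bounded self-adjoint operators $B_1,B_2$ with*
$$\operatorname{sp}(t_1a_1+t_2a_2)=\operatorname{sp}(t_1B_1+t_2B_2)\qquad(t_1,t_2\in\mathbb R).$$

*Proof.* Let $\Omega$ be the upper half-plane. Put $\Gamma_t=(t+i)^{-n}\operatorname{sp}A(t)$ for real $t$, and let $\Gamma_\infty$ be a large disc centered at $0$. Apply Lemma 3.1 to $(x+i)^{-n}A(x)$ in the upper half-plane and to $(x-i)^{-n}A(x)$ in the lower one. Take $\beta$ from Lemma 3.2 and put $B(x)=(x+i)^n\beta(x)$.

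At a real point $t$, apply (b) to the polynomial $z\mapsto p((t+i)^nz)$. This shows that $B$ satisfies (b) at $t$ with the fiber $\operatorname{sp}A(t)$. The preceding proof now shows that $B$ extends to an entire function, self-adjoint on $\mathbb R$, with the required spectrum. Since $\|B(x)\|=O(|x|^n)$, it is a polynomial of degree at most $n$.

Applied to $a_1+ta_2$, this proves the last assertion for $t_1\ne0$. Applied to $a_2+ta_1$, it shows that $\operatorname{sp}(a_2+ta_1)$ is continuous in $t$, which gives the case $t_1=0$. $\square$

## 4. SELF-ADJOINT MODELS FOR DIFFERENTIABLE CURVES

The Taylor polynomial of a curve with real spectrum has a spectrum that is only nearly real. We therefore need an approximate form of the reflection argument.

In this section $\Omega$ is the upper unit half-disc, $s\ge1$ and $0<\mu<\gamma$. For $0<|t|\le1/2$ we put
$$x_t=t+i|t|^{s+2\mu}\in\Omega,\qquad I_t=[\,t-|t|^s,\ t+|t|^s\,].$$

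**Proposition 4.1.** *Suppose that $\widehat\Gamma\neq\emptyset$, and that $|z|\le L$ and $|\operatorname{Im}z|\le L|\zeta|^\gamma$ for all $(\zeta,z)\in\Gamma$. Then there is a polynomial $T$ of degree less than $\mu$, with self-adjoint coefficients of norm at most $CL$, such that the following hold for $0<|t|\le1/2$.*

(i) *If $(x_t,z)\in\widehat\Gamma$, then $\operatorname{dist}(z,\operatorname{sp}T(t))\le CL|t|^\mu$.*

(ii) *If $z_1\in\operatorname{sp}T(t)$, then $|z_1-\operatorname{Re}z|\le CL|t|^\mu$ for some $\tau\in I_t$ and some $z\in\Gamma_\tau$.*

*Here $C$ depends only on $s$, $\mu$ and $\gamma$.*

*Proof.* We may assume $L=1$. Take $\beta$ from Lemma 3.2, fix a unit vector $u$, and put $f=\langle\beta u,u\rangle$. Then $|f|\le1$. By (b), the boundary values satisfy $|\operatorname{Im}f(\tau)|\le|\tau|^\gamma$ almost everywhere on $(-1,1)$. Define
$$F(x)=\frac1\pi\int_{-1}^1\frac{\operatorname{Im}f(\tau)}{\tau-x}\,d\tau .$$
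The harmonic function $\operatorname{Im}(f-F)$ is bounded by $2$, and its boundary values vanish on the diameter. So $f-F$ extends holomorphically to the disc and is real on the diameter. Its imaginary part is bounded, and so is its value at $i/2$. Hence it is bounded by an absolute constant on $|x|\le7/8$.

Let $n=\lceil\mu\rceil$, so that $\gamma-n>-1$. In the integral for $F$ write
$$\frac1{\tau-x}=\sum_{j<n}\frac{x^j}{\tau^{j+1}}+\frac{x^n}{\tau^n(\tau-x)} .$$
The terms with $j<n$ give convergent real integrals. For the last term, split the range of integration at $|\tau|=|x|/2$ and $|\tau|=2|x|$. This gives
$$\int_{-1}^1\frac{|\tau|^{\gamma-n}}{|\tau-x|}\,d\tau\le C\Big(1+|x|^{\gamma-n}\log\frac1{\operatorname{Im}x}\Big)\qquad(x\in\Omega,\ |x|\le3/4).$$
Adding the Taylor expansion of $f-F$, we find real numbers $c_j(u)$ with $|c_j(u)|\le C$ such that, for these $x$,
$$\Big|f(x)-\sum_{j<n}c_j(u)x^j\Big|\le C\Big(|x|^n+|x|^\gamma\log\frac1{\operatorname{Im}x}\Big).$$

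The $c_j(u)$ are obtained successively as limits along the imaginary axis, so they are quadratic forms in $u$. Thus $c_j(u)=\langle T_ju,u\rangle$ with $T_j$ self-adjoint. Put $T(x)=\sum_{j<n}T_jx^j$. The norm of an operator is at most twice its numerical radius, and $\mu<\gamma$. Therefore
$$\|\beta(x_t)-T(t)\|\le C|t|^\mu . \tag{4.1}$$
Together with Lemma 3.2(a), this proves (i).

For (ii), let $z_1\in\operatorname{sp}T(t)$ and put
$$d=\min\{|z_1-\operatorname{Re}z|:\ \tau\in I_t,\ z\in\Gamma_\tau\}.$$
Then $d\le C$. On the fibers over $I_t$ we have $\operatorname{Re}(z-z_1)^2\ge d^2-C|t|^{2\gamma}$. On all other fibers $\operatorname{Re}(z-z_1)^2\ge-1$. Comparison with the half-disc whose diameter is $I_t$ gives $\omega_{x_t}(\partial\Omega\setminus I_t)\le C|t|^{2\mu}$. So (3.3), with $p=-(z-z_1)^2$, yields
$$\operatorname{Re}\big\langle(\beta(x_t)-z_1)u,\ (\beta(x_t)-z_1)^*u\big\rangle\ge d^2-C|t|^{2\mu}$$
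for every unit vector $u$. Choose $u$ with $\|(T(t)-z_1)u\|\le|t|^\mu$. By (4.1), both vectors on the left have norm at most $C|t|^\mu$. Hence $d\le C|t|^\mu$. $\square$

**Theorem 4.2** (Self-adjoint jets). *Let $s,\theta\ge1$ and $0<\mu<s/\theta$. Let $A:[-2,2]\to\mathcal A$ have $C^s$ norm at most $K$, and suppose that every $A(t)$ satisfies (2.1). Then for each $t_0\in(-1,1)$ there is a polynomial $T$ of degree less than $\mu$, with self-adjoint coefficients of norm at most $C$, such that*
$$d_H\big(\operatorname{sp}A(t),\operatorname{sp}T(t)\big)\le C|t-t_0|^\mu\qquad(|t-t_0|\le1/2). \tag{4.2}$$
*The constant $C$ depends only on $K$, $s$, $\theta$ and $\mu$.*

*Proof.* Translate so that $t_0=0$, and put $\gamma=s/\theta$. Let $a$ be the Taylor polynomial of $A$ at $0$ of degree less than $s$. There is $K_1=K_1(K,s)$ such that
$$\|A(t)-a(x_t)\|\le K_1|t|^s\qquad(0<|t|\le1/2).$$
Let $\mathcal F$ be the family of all functions
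$$b(x)=a(x)+x^sw,\qquad w\in\mathcal A,\quad\|w\|\le K_1 .$$
They are continuous on $\overline\Omega$, holomorphic in $\Omega$, and uniformly bounded. Since $|x_t|\ge|t|$,
$$\text{for each }t\text{ there is }b\in\mathcal F\text{ with }b(x_t)=A(t). \tag{4.3}$$
Moreover, every $b\in\mathcal F$ satisfies
$$\|b(\tau)-A(\tau)\|\le C|\tau|^s\quad(\tau\in[-1,1]),\qquad\|b(\zeta)-A(t)\|\le C|t|^s\quad(|\zeta-t|\le2|t|^s). \tag{4.4}$$

Let $\Gamma$ be the closure of $\{(\zeta,z):\ \zeta\in\partial\Omega,\ b\in\mathcal F,\ z\in\operatorname{sp}b(\zeta)\}$. By Lemma 2.1 and the first inequality in (4.4), Proposition 4.1 applies with $L=C$. Let $T$ be the resulting polynomial.

By (4.3) and Lemma 3.1, $(x_t,z)\in\widehat\Gamma$ for all $z\in\operatorname{sp}A(t)$. So (i) places $\operatorname{sp}A(t)$ within $C|t|^\mu$ of $\operatorname{sp}T(t)$.

By Lemma 2.1 and the second inequality in (4.4), the fibers of $\Gamma$ over $I_t$ lie within $C|t|^\gamma$ of $\operatorname{sp}A(t)$. So (ii) places $\operatorname{sp}T(t)$ within $C|t|^\mu$ of $\operatorname{sp}A(t)$. This proves (4.2) for $t\ne t_0$, at every base point.

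Finally, use the base point $t_0+h$ to compare the spectra at $t_0$ and $t_0+2h$. Their distance is $O(|h|^\mu+|h|)$. Hence $\operatorname{sp}A(\cdot)$ is continuous, and (4.2) holds at $t=t_0$ as well. $\square$

## 5. APPLICATIONS

We now pass to a map $A:M\to\mathcal A$ on a smooth manifold.

**Assumption $(H_\mu)$.** The spectrum of $A(m)$ is real for every $m\in M$. Each point of $M$ is the center of a coordinate ball on which one of the following holds.

(A) $A$ extends holomorphically to the corresponding complex ball, with spectral radius at most $K$.

(B) $A$ has $C^s$ norm at most $K$ and satisfies (2.1), where $s,\theta\ge1$ and $s>\mu\theta$.

In this section, constants refer to the concentric ball of half the radius. They depend on that radius, on $\dim M$ and on $K,s,\theta,\mu$, but *not on the algebra $\mathcal A$*. A *matrix family* is one with values in the $N\times N$ matrices under any operator norm.

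Under $(H_\mu)$, the estimate (4.2) holds near every point of every coordinate line, with uniform constants. In case (A) we take for $T$ a Taylor polynomial of the function $B$ of Theorem 3.3.

### 5.1. Lipschitz continuity of the spectrum

**Theorem 5.1.** *If $(H_\mu)$ holds with $0<\mu\le1$, then $m\mapsto\operatorname{sp}A(m)$ is locally Hölder with exponent $\mu$. If a matrix family satisfies $(H_1)$, then each $\lambda_j$ is locally Lipschitz, with a constant independent of $j$ and $N$.*

*Proof.* For $\mu\le1$ the polynomial $T$ in (4.2) is constant, with spectrum $\operatorname{sp}A(t_0)$. This is the first assertion.

For matrices, $\lambda_j$ is continuous along each line. So for $t$ close to $t_0$, the point of $\operatorname{sp}A(t_0)$ nearest to $\lambda_j(t)$ is $\lambda_j(t_0)$. Hence all Dini derivatives of $\lambda_j$ are bounded by $C$. $\square$

### 5.2. Subdifferentials of spectral maxima

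For $g\in C^2(M\times\mathbb R)$ put
$$\varphi(m)=\max\{g(m,z):\ z\in\operatorname{sp}A(m)\}.$$
Examples are the upper edge of the spectrum and the negative of the squared distance from a given point to the spectrum.

For a self-adjoint pencil $T(t)=T_0+tT_1$, let $\Sigma_t$ be the set of pairs $(z,\ell)$ for which there are unit vectors $u_n$ with
$$(T(t)-z)u_n\to0,\qquad\langle T_1u_n,u_n\rangle\to\ell .$$
This set is compact and projects onto $\operatorname{sp}T(t)$. A diagonal argument shows that $t\mapsto\Sigma_t$ has a closed graph.

**Theorem 5.2.** *Suppose that $(H_2)$ holds. Then $\varphi$ is locally semiconvex. In particular, $\partial^\infty\varphi(m)=\{0\}$, and $\partial_F\varphi(m)=\partial\varphi(m)$ is nonempty, compact and convex.*

*Let $c$ be the coordinate line with $c(0)=m$ and $\dot c(0)=v$, and let $T_0+tT_1$ be a model (4.2) of $A\circ c$ at $0$, with $\mu=2$. Then*
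$$\max_{\xi\in\partial\varphi(m)}\langle\xi,v\rangle=\max\big\{\langle d_mg(m,z),v\rangle+\ell\,g_z(m,z):\ (z,\ell)\in\Sigma_0,\ g(m,z)=\varphi(m)\big\}. \tag{5.1}$$

*Proof.* We may assume $|v|=1$. Put $G(t,z)=g(c(t),z)$ and $\Phi(t)=\max_{z\in\operatorname{sp}T(t)}G(t,z)$. By (4.2),
$$|\varphi(c(t))-\Phi(t)|\le Ct^2 . \tag{5.2}$$

Let $(z,\ell)\in\Sigma_t$, with corresponding vectors $u_n$. The spectral measure of $T(t')$ at $u_n$ is a probability measure on $\operatorname{sp}T(t')$. Its mean is $z+(t'-t)\ell+o(1)$, and its second moment about $z$ is at most $C|t'-t|^2+o(1)$. Integrating the Taylor expansion of $G$ at $(t,z)$ against these measures gives
$$\Phi(t')\ge G(t,z)+(t'-t)\,(G_t+\ell G_z)(t,z)-C|t'-t|^2 . \tag{5.3}$$

First take $t=0$ and a maximizer $z$. With (5.2) we obtain
$$\varphi(c(t'))+\varphi(c(-t'))-2\varphi(m)\ge-C|t'|^2.$$
The function $\varphi$ is continuous by Theorem 5.1, so (2.2) shows that it is semiconvex. The same choice shows that $\varphi'(m;v)$ is at least the right side of (5.1).

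For the opposite inequality take $t'=0$ and $t>0$, and let $(z,\ell)\in\Sigma_t$ with $G(t,z)=\Phi(t)$. Then (5.3) gives
$$\frac{\Phi(t)-\Phi(0)}t\le(G_t+\ell G_z)(t,z)+Ct .$$
As $t\downarrow0$, a subsequence of these pairs converges to a point of $\Sigma_0$ whose first coordinate is a maximizer at $t=0$. $\square$

### 5.3. Ky Fan sums of nonsymmetric matrices

Although the models forget multiplicities, these can be recovered by passing to exterior powers. This costs no extra derivatives.

**Theorem 5.3.** *Let a matrix family satisfy $(H_2)$. Then $S_k=\lambda_1+\dots+\lambda_k$ is locally $Ck$-semiconvex, with $C$ independent of $k$ and $N$. More generally, if $f:\mathbb R^N\to\mathbb R$ is symmetric, convex and $1$-Lipschitz for the maximum norm, then $f\circ\lambda$ is locally $C$-semiconvex.*

*Proof.* For a matrix $b$, let $b^{[k]}$ be the derivation that it induces on $\Lambda^k\mathbb C^N$. It depends linearly on $b$, and its eigenvalues are the sums of $k$ eigenvalues of $b$ with distinct indices. We work on a line, with base point $0$.

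In case (A), apply Theorem 3.3 to $A^{[k]}$ with $L=kK$. The first-order Taylor polynomial $T$ of the resulting model satisfies
$$|S_k(t)-\max\operatorname{sp}T(t)|\le Ckt^2+o(t^2). \tag{5.4}$$

In case (B), let $\gamma=s/\theta>2$, and let $\mathcal F$ be as in the proof of Theorem 4.2. Define $\Gamma$ as there, but with $\operatorname{sp}b^{[k]}(\zeta)$ in place of $\operatorname{sp}b(\zeta)$. Proposition 4.1 applies with $\mu=2$ and $L=Ck$. By (4.3), Lemma 3.1 and (i),
$$S_k(t)\le\max\operatorname{sp}T(t)+Ckt^2 .$$

Now let $b\in\mathcal F$ and $|\zeta-t|\le2|t|^s$. By (4.4) and Lemma 2.1, along the segment from $A(t)$ to $b(\zeta)$ the eigenvalues stay in the union of $N$ discs of radius $C|t|^\gamma$. So the eigenvalues of the two endpoints can be matched within $2NC|t|^\gamma$. By (ii),
$$\max\operatorname{sp}T(t)\le S_k(t)+Ckt^2+CkN|t|^\gamma .$$
This proves (5.4) for $t\neq0$, and by continuity for $t=0$. Only the term $o(t^2)$ depends on $N$.

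In both cases $T$ is affine and self-adjoint, so $\max\operatorname{sp}T(t)$ is convex. Hence (2.2) holds for $S_k$ with the constant $Ck$.

For the last assertion, convex duality and symmetry give
$$f(\lambda)=\sup\{\langle w,\lambda\rangle-f^*(w):\ w_1\ge\dots\ge w_N,\ \|w\|_1\le1\}.$$
Summing by parts in the positive and negative parts of $w$, we get
$$\langle w,\lambda\rangle=\sum_k\alpha_kS_k(A)+\sum_k\alpha_k'S_k(-A),\qquad\alpha_k,\alpha'_k\ge0,\quad\sum_kk(\alpha_k+\alpha_k')=\|w\|_1 .$$
The family $-A$ also satisfies $(H_2)$. So each function under the supremum is $C$-semiconvex, and therefore so is $f\circ\lambda$. $\square$

Thus the representation $\lambda_k=S_k-S_{k-1}$ as a difference of two maxima of smooth functions survives locally without symmetry. For uniformly diagonalizable families with real spectrum, entries of class $C^{2+\varepsilon}$ suffice, whatever the multiplicities.

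### 5.4. Propagation velocities

**Corollary 5.4.** *Let $A:T^*M\to\mathcal A$ be linear on each fiber and satisfy $(H_1)$ off the zero section. Then $H(m,\xi)=\max\operatorname{sp}A(m,\xi)$ is the support function of a nonempty compact convex set $F(m)\subset T_mM$, and $F$ is locally Lipschitz.*

*Proof.* By Theorem 3.4, $H(m,\cdot)$ is sublinear. By Theorem 5.1, $H(\cdot,\xi)$ is locally Lipschitz in a chart, uniformly for $|\xi|=1$. $\square$

For a hyperbolic system with operator coefficients and symbol $A$, the inclusion $\dot c\in F(c)$ therefore has the Lipschitz property used in the invariance criteria of [13, Section 6].

## 6. SHARPNESS

**Example 6.1** (The exponent $s/\theta$ cannot be exceeded). Fix $s,\theta\ge1$ and an integer $q\ge\max\{\theta,2\}$. Let $\psi$ be a real smooth function supported in $(-1,1)$, with $\psi(0)=1$. Let $J(y)$ be the $q\times q$ matrix with diagonal $1,\dots,q$, ones on the superdiagonal, $\varepsilon\psi(y)$ in position $(q,1)$, and zeros elsewhere. Its characteristic polynomial is $\prod_j(z-j)-\varepsilon\psi(y)$. For small $\varepsilon>0$ it is uniformly diagonalizable with real spectrum, and its largest eigenvalue at $y=0$ exceeds that at $y=1$.

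For small $g>0$ put $r=g^{\theta/s}$, $\kappa=g^{1-\theta}$ and
$$A_g(t)_{ij}=g\,\kappa^{(j-i)/(q-1)}J(t/r)_{ij}.$$
This matrix is similar to $gJ(t/r)$. Its superdiagonal entries are at most $1$, and its only nonconstant entry is $\varepsilon r^s\psi(t/r)$. So $A_g$ is bounded in $C^s$ uniformly in $g$.

We check (2.1). Let $C_0=2\sup\|J\|$. For $|z|\le C_0g$ the resolvent has norm at most $C\kappa/|\operatorname{Im}z|\le C|\operatorname{Im}z|^{-\theta}$. For $|z|\ge C_0g$ use the Neumann series and the fact that $(J^n)_{ij}=0$ for $n<j-i$. This gives the bound
$$C|z|^{-1}\max\{1,\kappa(g/|z|)^{q-1}\}\le C\max\{|z|^{-1},|z|^{-\theta}\}.$$
Hence (2.1) holds uniformly in $g$.

Suppose that (4.2) held uniformly at $t_0=0$ for some $\mu>s/\theta$. Then $\|T(t)\|\le Cg$ for $|t|\le g^{1/\mu}$. Since $r=o(g^{1/\mu})$, Markov's inequality gives $\|T(r)-T(0)\|=o(g)$. By (4.2), $d_H(\operatorname{sp}A_g(r),\operatorname{sp}A_g(0))=o(g)$, which is false.

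**Remark 6.2.** Without a resolvent bound, analyticity cannot be replaced by infinite differentiability. Let $A_n$ be the matrix above with $q=\theta=n\ge2$, $s=n/2$ and $g=g_n$, so that $r=g_n^2$. If $g_n\to0$ fast enough, then $\bigoplus_n2^{-n}(I+A_n(t))$ is a $C^\infty$ curve of compact operators with real spectrum. The spectra of its blocks are separated. The largest eigenvalue of the $n$-th block moves by $c_ng_n$ in time $g_n^2$, where $c_n>0$ does not depend on $g_n$. So the spectrum is not Lipschitz at $0$.

**Example 6.3** (The endpoint can fail). Let $s=2$, and let $(\mu,\theta)$ be $(1,2)$ or $(2,1)$. Let $\psi$ be real, smooth and supported in $(-1,1)$, with $\psi(y)=y$ for $|y|\le1/4$. For $k=1,\dots,N$ put
$$r_k=4^{-k},\qquad g_k=\sqrt k\,r_k^\mu,\qquad\phi_k(t)=\varepsilon r_k^2\psi(t/r_k),\qquad A(t)=\begin{pmatrix}0&c^T\\ \phi&-\operatorname{diag}(g_k)\end{pmatrix}.$$
If $\mu=1$, take $c_k=1$ and the $\ell^1$ operator norm. If $\mu=2$, take $c_k=-\phi_k$ and the Euclidean operator norm. At each $t$ at most one $\phi_k''$ is nonzero, so $A$ is bounded in $C^{1,1}$ independently of $N$.

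We check (2.1) at a fixed $t$. Let $n$ be the largest index with $r_n>|t|$, or $n=1$ if there is none. Then $\phi_k=0$ for $k>n$. From $|\phi_k|\le C\varepsilon r_k|t|$ we get
$$\sum_{k\le n}|c_k\phi_k|/g_k\le C\varepsilon g_n,\qquad\sum_{k\le n}|\phi_k|/g_k\le C .$$
The leading block of size $n+1$ has the resolvent
$$R=\operatorname{diag}\Big(0,\frac1{z+g_k}\Big)+\frac{uv^T}{\Delta},\qquad u=\Big(1,\frac{\phi_k}{z+g_k}\Big),\quad v=\Big(1,\frac{c_k}{z+g_k}\Big),\quad\Delta=z-\sum_{k\le n}\frac{c_k\phi_k}{z+g_k}.$$

The discs $|z|<g_n/4$ and $|z+g_k|<g_k/4$, $k\le n$, are disjoint. Outside them $|\Delta|\ge|z|/2$ for all small $\varepsilon\ge0$. By continuity in $\varepsilon$, each disc contains exactly one eigenvalue of the block, and that eigenvalue is real because the matrix is real.

Let $\delta$ be the distance from $z$ to the centers of the discs, and let $e_0$ be the first basis vector. Outside the discs the formula gives
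$$\|R\|\le C(\delta^{-1}+\delta^{-\theta}),\qquad\|Re_0\|\le C/\delta.$$
On the boundary of each disc, $\delta$ equals its radius. In a disc with eigenvalue $z_0$, apply the maximum principle to $(z-z_0)R$ and to $(z-z_0)Re_0$. We obtain
$$\|R\|\le C|\operatorname{Im}z|^{-\theta},\qquad\|Re_0\|\le C|\operatorname{Im}z|^{-1}\qquad(0<|\operatorname{Im}z|\le1).$$
The full matrix is block triangular. The off-diagonal block of its resolvent has columns $c_k(z+g_k)^{-1}Re_0$, $k>n$. These vanish if $\mu=2$ and are $O(|\operatorname{Im}z|^{-2})$ if $\mu=1$. So (2.1) holds independently of $N$.

Near $t=0$ the largest eigenvalue solves $\Delta=0$. In the two cases, respectively,
$$\lambda_1(t)=\varepsilon t\sum_{k\le N}k^{-1/2}+o(t),\qquad\lambda_1(t)=-\varepsilon^2t^2\sum_{k\le N}k^{-1/2}+o(t^2).$$
The sums tend to infinity with $N$. Thus there is no dimension-free Lipschitz bound when $s=\theta=2$, and no dimension-free semiconvexity bound when $s=2\theta=2$. In contrast with the endpoint theorem for polynomials of fixed degree [15], the strict inequality in Assumption $(H_\mu)$ cannot in general be relaxed.
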